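# Memory-Aware Social Learning with Random Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that must identify the true hypothesis among $H$ candidates while sending one probability per round. When the message concerns a single hypothesis scheduled in advance, existing strategies can need order $H$ rounds. We instead apply the memory-aware rule of Cirillo, Bordignon, Matta and Sayed to a random *set* of hypotheses, drawn from shared randomness. The network is fixed and strongly connected with positive self-weights, and the problem is correctly specified and globally identifiable. Let $J_{\min}$ count the hypotheses that the least confused agent cannot tell from the truth, and let $\gamma$ be the least nonzero squared Hellinger distance from a true local likelihood. With square-root likelihoods in the local update, all agents find the truth with any fixed probability in $O((\gamma^{-1}+J_{\min})\log H)$ rounds, using messages of $\log_2(\gamma^{-1}+J_{\min})+O(1)$ bits. With the ordinary Bayesian update and exact messages, the time is still linear in $J_{\min}$ and polylogarithmic in $H$. Conversely, any protocol with private likelihoods and $B$-bit messages needs $\Omega(\gamma^{-1}\log H+J_{\min}/B)$ rounds in the worst case. Finally, consider a reversible network of comparably confused agents that start from their standalone limits and exchange exact answers to uniformly random questions. Confidence in the truth then has a sharp threshold at $(\log J)/\kappa$ rounds, where $J$ is the network confusion ratio and $\kappa$ is a minimal Dirichlet energy.

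## I. Introduction

In non-Bayesian social learning, each agent updates a belief with private data and then pools it with the beliefs of its neighbors [2]–[4]. Agents that cannot identify the state of nature alone can do so together, without disclosing their statistical models. The price is a message with one entry per hypothesis, which is prohibitive when hypotheses are configurations, rankings, or binary strings.

Several methods shorten these messages. The schemes in [8], [9] need as little as one bit per hypothesis. Toghani and Uribe [10] allow arbitrary compression, but their bound on the transient grows polynomially with $H$. Under *partial information sharing* [5], agents send their belief in one hypothesis only. If that hypothesis is redrawn at random in every round, the truth is eventually learned [6], [7], and [6] recovers the asymptotic rate of full sharing. That rate hides an initial wait of order $H$ (Sec. VI).

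Cirillo et al. [1] introduced the *memory-aware* rule, in which an agent completes a received probability with its own conditional belief. They treat a fixed transmitted hypothesis, and show that the network can decide whether it is true. With flat priors, the belief in a true transmitted hypothesis converges to $1/(1+J)$. Here $J$ is a geometric mean of the numbers of hypotheses that the individual agents confuse with the truth.

This leaves open how long it must take to learn the whole truth from one probability per round. We show that the answer is governed by confusion, with only a logarithmic dependence on $H$. The agents discuss the question "does the truth lie in $Q$?" for a random set $Q$. Theorem 1 bounds the learning time by a statistical term plus a communication term, and Theorem 2 covers the unmodified Bayesian update. Theorem 3 shows that Theorem 1 is worst-case optimal among all protocols, up to logarithmic and network-dependent factors. Under additional assumptions, Theorem 4 finds the learning time with its exact leading constant. To our knowledge, earlier finite-time guarantees for belief exchange among agents with arbitrary private likelihoods all require a number of bits at least linear in $H$.

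Several ingredients are borrowed. The filling rule comes from [1] and is a form of Jeffrey conditioning [11]. Our potential is the exponential of the network log-loss used in [1], [5], [6]. Random signs measure Euclidean distance as in [12]. Square-root likelihoods are a known route to Bayesian consistency [13], and likelihood exponents already appear in social learning (see [14]). Håstad and Wigderson [15] used random sets to test disjointness at a cost independent of the universe size. The time averaging behind Theorem 4 is related to the analysis of replicator dynamics in [18].

**Notation.** Logarithms are natural unless indicated. Functions act on vectors entrywise, and $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$. For beliefs $\psi_1,\dots,\psi_K$, we write $\psi(\theta)$ and $\psi(S)$ for the vectors with entries $\psi_k(\theta)$ and $\psi_k(S)=\sum_{\theta\in S}\psi_k(\theta)$.

## II. Partial Information Sharing through Questions

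There are $K\ge2$ agents and a set $\Theta$ of $H\ge2$ hypotheses, one of which, $\theta_0$, is true. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta_0)$. Observations are iid over time and may be dependent across agents. Agent $k$ knows only its own likelihoods $L_k(\cdot|\theta)$. It gives weight $a_{\ell k}\ge0$ to agent $\ell$, where $\sum_\ell a_{\ell k}=1$, and we set $A=[a_{\ell k}]$.

A round starts with the local update

$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)^{\beta}\,\mu_{k,i-1}(\theta),\tag{1}$$

where $\beta\in\{1/2,1\}$. A common *question* $Q_i\subseteq\Theta$ is then drawn, and agent $k$ sends the number $\psi_{k,i}(Q_i)$ to its neighbors. We call $Q_i$ and $Q_i^c$ the two *sides* of the question.

### A. Filling Strategy

Agent $k$ accepts the mass that neighbor $\ell$ reports for a side $S$, and distributes it according to its own belief:

$$\widehat\psi_{\ell k,i}(\theta)=\frac{\psi_{k,i}(\theta)}{\psi_{k,i}(S)}\,\psi_{\ell,i}(S),\qquad\theta\in S.$$

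Geometric pooling of the completed beliefs gives

$$\mu_{k,i}(\theta)\propto\frac{\psi_{k,i}(\theta)}{q_k(S)}\prod_\ell q_\ell(S)^{a_{\ell k}},\qquad\theta\in S,\tag{2}$$

with $q_\ell(S)=\psi_{\ell,i}(S)$ and the convention $0/0=0$. For $\beta=1$ and a constant singleton question, this is the strategy of [1].

### B. Finite Messages

For messages of $B\ge1$ bits, put $\delta=2^{-B}$. Agent $k$ sends an integer $0\le n<2^B$ such that $\psi_{k,i}(Q_i)\in[n\delta,(n+1)\delta]$. All agents, including $k$, then apply (2) with $q_k(Q_i)=(n+1)\delta$ and $q_k(Q_i^c)=1-n\delta$. Thus

$$\psi_{k,i}(S)\le q_k(S)\le\psi_{k,i}(S)+\delta,\qquad\sum_Sq_k(S)=1+\delta.\tag{3}$$

Exact messages correspond to $\delta=0$.

## III. Assumptions

**Assumption 1 (Network).** *The network is strongly connected, and $a_{kk}>0$ for every $k$.*

Let $v$ be the positive probability vector with $Av=v$, and let $v_{\min}=\min_kv_k$. The quadratic form

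$$\mathcal V(x)=\sum_kv_k\big[x_k^2-(A^\top x)_k^2\big]=\frac12\sum_{k,\ell,\ell'}v_ka_{\ell k}a_{\ell'k}(x_\ell-x_{\ell'})^2\tag{4}$$

vanishes only on constant vectors. Let $R$ be the least constant such that $\operatorname{osc}(x)^2\le R\,\mathcal V(x)$ for all $x$. For symmetric $A$ with second-largest eigenvalue magnitude $\sigma$, we have $R\le2K/(1-\sigma^2)$.

**Assumption 2 (Global Identifiability).** *The likelihoods of each agent have a common support. The indistinguishable sets $\mathcal I_k=\{\theta\ne\theta_0:L_k(\cdot|\theta)=L_k(\cdot|\theta_0)\text{ a.e.}\}$ have empty intersection.*

Write $J_k=|\mathcal I_k|$, $J_{\min}=\min_kJ_k$, and $J=\prod_kJ_k^{v_k}$. The last quantity is the network confusion ratio of [1] under flat priors. We measure separation by the squared Hellinger distance

$$h_k(\theta)=1-\int\sqrt{L_k(\xi|\theta)L_k(\xi|\theta_0)}\,d\xi .$$

A problem is *$\gamma$-separated*, with $\gamma\in(0,1]$, if every nonzero $h_k(\theta)$ is at least $\gamma$.

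**Assumption 3 (Random Questions).** *The questions are iid and independent of the data. The signs $\chi_i(\theta)$, equal to $1$ on $Q_i$ and $-1$ elsewhere, satisfy $\mathbb E[\chi_i(\theta)\chi_i(\theta')]=0$ for $\theta\ne\theta'$.*

A uniformly random subset qualifies. So does the parity of a random subset of the $\lceil\log_2H\rceil$ bits that label a hypothesis. As in [6], the questions come from shared randomness, which is not counted as communication.

**Assumption 4 (Flat Priors).** *$\mu_{k,0}(\theta)=1/H$ for all $k$ and $\theta$.*

We do not need the condition in [1] that the true likelihood lies outside the convex hull of the distinguishable ones.

## IV. Main Theorems

We track the loss $\Phi_i=-\sum_kv_k\log\mu_{k,i}(\theta_0)$. If some agent has $\mu_{k,i}(\theta_0)\le1/2$, then $\Phi_i\ge v_{\min}\log2$. Bounds on the loss therefore also bound the error probability of maximum-belief decisions.

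For $1\le M\le H$, let the *list* $\mathcal C_k\ni\theta_0$ consist of $M$ hypotheses with the smallest values of $h_k$. Define

$$\Gamma=\min_{\theta\ne\theta_0}\sum_kv_kh_k(\theta),\qquad\Gamma_M=\sum_kv_k\min_{\theta\notin\mathcal C_k}h_k(\theta),$$

with $\Gamma_H=\infty$. The first quantity measures how well the network as a whole separates the truth. The second measures how well agents working alone narrow the choice to $M$ candidates. Set

$$T=\frac6\Gamma+\min_{1\le M\le H}\Big\{\frac6{\Gamma_M}+36RM\Big\}.\tag{5}$$

**Theorem 1 (Learning Time with Random Questions).** *Let $\beta=1/2$ and let Assumptions 1–4 hold. Then the following bounds hold for all $i\ge1$.*

- ***Exact messages.*** *For every $\varepsilon>0$,*
$$\mathbb P\Big[\sup_{j\ge i}\Phi_j\ge\varepsilon\Big]\le\frac H\varepsilon\,e^{-(i-1)/T}.$$
*In particular, $\mu_{k,i}(\theta_0)\to1$ almost surely for every $k$.*
- ***Finite messages.*** *If $2^B\ge4T$, then*
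$$\mathbb E\,\Phi_i\le He^{-(i-1)/(2T)}+5T\,2^{-B}.$$

*Proof:* See Appendix B. ∎

The lists appear only in the analysis. The agents do not know them, and the recursion achieves the best $M$ in (5) without tuning.

**Corollary 1 (Separated Problems).** *If the problem in Theorem 1 is $\gamma$-separated, then*

$$T\le\frac{12}{v_{\min}\gamma}+36R(J_{\min}+1).$$

*For $\varepsilon\in(0,1)$, all agents have $\mu_{k,i}(\theta_0)>1/2$ with probability at least $1-\varepsilon$ whenever*

$$i\ge1+2T\log\frac{4H}{v_{\min}\varepsilon},\qquad B\ge\log_2\frac{20T}{v_{\min}\varepsilon}.$$

*Proof:* For $M=J_{\min}+1$, both $\Gamma$ and $\Gamma_M$ are at least $v_{\min}\gamma$. The conditions on $i$ and $B$ give $\mathbb E\Phi_i\le v_{\min}\varepsilon/2$. Apply Markov's inequality. ∎

In [1], full confidence requires an agent with no confusion at all, and also that the transmitted hypothesis be the true one. Corollary 1 requires neither. One mildly confused agent makes the entire network fast, even if the others cannot exclude most of $\Theta$. For example, let $H=2^d$, with $J_{\min}$ and $1/\gamma$ polynomial in $d$. A fixed network then learns from polynomially many bits in $d$, although one full belief has $2^d$ entries.

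The square root gives the additive form of (5), but it is not needed for polylogarithmic dependence on $H$.

**Theorem 2 (Ordinary Bayesian Updates).** *Let $\beta=1$, let messages be exact, and let Assumptions 1–4 hold for a $\gamma$-separated problem. There is a constant $C$, depending only on $A$, such that for $\varepsilon\in(0,1/2)$,*

$$\mathbb P\Big[\sup_{j\ge i}\Phi_j\ge\varepsilon\Big]\le5\varepsilon\quad\text{whenever}\quad i\ge\frac{C}{\varepsilon^5\gamma}\Big(\frac1\gamma+J_{\min}\Big)\log^3\frac H{\gamma\varepsilon}.$$

*Proof:* See Appendix C. ∎

We next compare with arbitrary strategies. In a *protocol*, each agent sends at most $B$ bits per link and round. A message can be any function of the sender's own likelihoods, its observations, earlier received messages, and shared randomness. Memory and computation are unrestricted.

**Theorem 3 (Lower Bound for All Protocols).** *Let $\gamma\le1/2$, $H\ge4$, and $1\le M\le H$. Suppose that after $N$ rounds of some protocol, agent 1 outputs $\theta_0$ with probability at least $2/3$ in every $\gamma$-separated problem that satisfies Assumption 2 and has $\max_kJ_k<M$. For absolute constants $c>0$ and $M_0$, the following bounds hold.*

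- ***Statistical cost.*** *$N\ge\dfrac{\log H}{48K\gamma}$.*
- ***Communication cost.*** *If $M\ge M_0$ and the agents are split into two nonempty groups joined by $E$ directed links, then $N\ge\dfrac{cM}{BE}$.*

*Proof:* See Appendix D. ∎

For a fixed network and error probability, Corollary 1 is therefore worst-case optimal up to a constant when $J_{\min}=O(1/\gamma)$. In all cases it is optimal up to a factor $O(B\log H)$.

## V. A Sharp Threshold in Memory-Aware Social Learning

To isolate the cost of communication, suppose that each agent has already learned all it can alone. Its belief is then uniform on $\{\theta_0\}\cup\mathcal I_k$ [1, Theorem 3], and (1) has no effect for either value of $\beta$.

Call the network *reversible* if $v_ka_{\ell k}=v_\ell a_{k\ell}$ for all $k,\ell$. Metropolis weights and uniform averaging on undirected graphs are examples. Define

$$\mathcal E(z)=\frac12\sum_{k,\ell}v_ka_{\ell k}(z_k-z_\ell)^2,\qquad\kappa=\min_{x\in\mathcal X}\sum_\theta\mathcal E\big(x(\theta)\big),\tag{6}$$

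where $\mathcal X$ consists of all collections $x=(x_k)$ in which $x_k$ is a probability vector supported on $\mathcal I_k$. Thus $\kappa$ is the least disagreement that the agents can reach while excluding the truth and remaining consistent with their own data.

**Theorem 4 (Sharp Learning Time).** *Fix a reversible network satisfying Assumption 1. Consider a sequence of problems satisfying Assumption 2, with $J\to\infty$ and $\max_kJ_k/J_{\min}$ bounded. Let $\mu_{k,0}$ be uniform on $\{\theta_0\}\cup\mathcal I_k$, let the questions be independent uniformly random subsets, and let messages be exact. Then $\kappa$ is of order $1/J$. With $i_t=\lfloor t(\log J)/\kappa\rfloor$, the following statements hold with probability tending to one, for fixed $t$ and $\varepsilon>0$.*

- ***Before the threshold.*** *If $0<t<1$, then for all $k$ and all $i\le i_t$,*
$$\log\mu_{k,i}(\theta_0)=-\log J+\kappa i+O\big((\log J)^{7/8}\big),\qquad\max_{\theta\ne\theta_0}\mu_{k,i}(\theta)\le J^{-1+\varepsilon}.$$
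- ***After the threshold.*** *If $t>1$, then $\mu_{k,i}(\theta_0)\ge1-\varepsilon$ for all $k$ and all $i\ge i_t$.*

*Proof:* See Appendix E. ∎

The level $1/(1+J)$, at which the fixed-topic strategy stops, is the starting point of an exponential climb at rate $\kappa$. Correct decisions come well before confidence. At time $i_t$, for any fixed $t\in(0,1)$, the truth has belief $J^{-1+t+o(1)}$. This tends to zero, yet it exceeds every other entry.

## VI. Comparison Against Other Schemes

### A. Comparison Against Single-Hypothesis Sharing

Suppose that each round has one common transmitted hypothesis, chosen independently of the problem and the data. Let $\mathcal I_1=\{\theta_1\}$, and let the other agents have no confusion. With flat priors, the rules in [1], [5]–[7] keep agent 1's beliefs in $\theta_0$ and $\theta_1$ equal until one of the two is transmitted.

Some two hypotheses are transmitted at most $2N/H$ times in total, in expectation, during $N$ rounds. Take these as $\theta_0$ and $\theta_1$. For $N\le H/4$, we get $\mu_{1,N}(\theta_0)\le1/2$ with probability at least $1/2$. Corollary 1 solves the same problem in $O(\gamma^{-1}\log H)$ rounds.

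### B. Comparison Against Compressed Beliefs

The transient term in [10] scales as $\sqrt H$ divided by the squared compression ratio. This is $H^{5/2}$ when one entry is sent per round. That result also covers misspecified models, whereas our analysis requires $\theta_0$ to generate every agent's data.

### C. Comparison Against Dedicated Protocols

Two parties holding sets of size $M$ can test disjointness with $O(M)$ bits [15]. Dedicated protocols may therefore save logarithmic factors once candidate lists are available. Recursion (1)–(2) needs no explicit lists, leader, routing, or separate phases, and it runs while the data arrive.

## VII. Worked Examples

Both examples are in the setting of Theorem 4. If the sets $\mathcal I_k$ are pairwise disjoint, uniform vectors attain (6), and

$$\kappa=\sum_k\frac{v_k(1-a_{kk})}{J_k}.$$

For two equally confused agents with all weights $1/2$, the threshold is $2J\log J$.

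Next, let all weights equal $1/K$, and fix $1\le s<K$. Suppose that every wrong hypothesis confuses exactly $s$ agents, with all groups of $s$ agents equally represented. By symmetry and convexity, uniform vectors are again optimal. Hence $\kappa=(1-s/K)/J$, and the threshold is $\frac K{K-s}J\log J$. Overlap between the indistinguishable sets can thus slow learning by a factor $K-1$ without changing $J$.

## VIII. Conclusion

With random sets as topics, the memory-aware rule identifies the true hypothesis from one probability per round. For separated problems on a fixed network, its square-root version has a cost governed by the least confused agent, and it is worst-case optimal up to logarithmic factors. The savings concern communication only, since each agent still stores and updates $H$ numbers. It remains open whether (5) holds up to constants for $\beta=1$, and whether the sharp threshold extends to nonreversible networks.

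## Appendix A: Preliminary Results

For beliefs $\psi=(\psi_k)$ that are positive at $\theta_0$, define

$$W(\psi)=\prod_k\psi_k(\theta_0)^{-v_k},\qquad m(\psi)=\max_k\big(1-\psi_k(\theta_0)\big),$$

$$\omega(\psi)=\sum_\theta\mathcal V\big(\psi(\theta)\big),\qquad D(\psi)=\sum_{k,\theta}v_k\psi_k(\theta)h_k(\theta).$$

Then $W\ge1$, $\Phi_i=\log W(\mu_i)$, and

$$m\ge1-1/W.\tag{7}$$

By (4), every $x\ge0$ satisfies

$$\mathcal V(x)\le4\big(\max_kx_k\big)\mathcal V(\sqrt x),\qquad\mathcal V(x)\le\operatorname{osc}(x)^2/4.\tag{8}$$

**Lemma 1 (Pooling Step).** *Let $\mu$ be obtained from $\psi$ by (2), and put $g=\sum_S\mathcal V(\sqrt{q(S)})$. Then:*

1. *$W(\mu)\le W(\psi)(1+\delta-g)$.*
2. *$\omega(\psi)\le32\,m(\psi)(\mathbb Eg+\delta)$, where the expectation is over the question.*
3. *$\psi_k(F)\le3\mu_k(F)+2Rg$ for every $k$ and every $F\subseteq\Theta$.*

*Proof:* Let $Z_k$ be the sum over $\theta$ of the right side of (2). By (3) and the arithmetic–geometric mean (AM–GM) inequality,

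$$Z_k\le\sum_S\big(A^\top\sqrt{q(S)}\big)_k^2\le1+\delta.$$

The first inequality and (4) give $\sum_kv_kZ_k\le1+\delta-g$. Since $Av=v$, the reported masses cancel in $W(\mu)$, leaving $W(\mu)=W(\psi)\prod_kZ_k^{v_k}$. Another application of AM–GM proves part 1.

For part 2, let $S$ be the side without $\theta_0$. Then

$$\psi_k(S)=\frac12-\frac{\chi(\theta_0)}2\sum_\theta\chi(\theta)\psi_k(\theta)\le m(\psi).$$

Orthogonality of the signs gives $\mathbb E\,\mathcal V(\psi(S))=\omega(\psi)/4$. The entries of $\sqrt{q(S)}-\sqrt{\psi(S)}$ lie in $[0,\sqrt\delta]$, so $\mathcal V(\sqrt{\psi(S)})\le2g+\delta/2$. By (8), $\omega/4\le4m(2\mathbb Eg+\delta/2)$, which proves part 2.

For part 3, take either side $S$, any $\theta\in S$, and $q_{\min}=\min_\ell q_\ell(S)$. We have

$$\mu_k(\theta)\ge\frac{\psi_k(\theta)}{q_k(S)}\,\frac{q_{\min}}{1+\delta},\qquad q_k(S)\le2q_{\min}+2R\,\mathcal V\big(\sqrt{q(S)}\big).$$

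As $\delta\le1/2$, these imply

$$\psi_k(\theta)\le3\mu_k(\theta)+2R\,\mathcal V\big(\sqrt{q(S)}\big)\frac{\psi_k(\theta)}{q_k(S)}.$$

Sum over $\theta\in F$ and use (3). ∎

**Lemma 2 (Local Step).** *Let $\psi$ be obtained from fixed beliefs $\mu$ by (1). Then $\mathbb EW(\psi)\le W(\mu)(1-D(\mu))$ for $\beta=1/2$, and $\mathbb EW(\psi)\le W(\mu)$ for $\beta=1$.*

*Proof:* Put $r_k(\theta)=[L_k(\xi_k|\theta)/L_k(\xi_k|\theta_0)]^\beta$. By AM–GM,

$$\frac{W(\psi)}{W(\mu)}=\prod_k\Big(\sum_\theta\mu_k(\theta)r_k(\theta)\Big)^{v_k}\le\sum_{k,\theta}v_k\mu_k(\theta)r_k(\theta).$$

The mean of $r_k(\theta)$ is $1-h_k(\theta)$ for $\beta=1/2$, and $1$ for $\beta=1$. ∎

**Lemma 3 (Short Lists).** *For any agent $k$ and any set $\mathcal C\ni\theta_0$ of size $M$,*

$$m(\psi)\le\psi_k(\mathcal C^c)+\sum_{\theta\in\mathcal C\setminus\{\theta_0\}}\min_\ell\psi_\ell(\theta)+\sqrt{MR\,\omega(\psi)}.$$

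*Proof:* Start from $m\le1-\psi_k(\theta_0)+\operatorname{osc}\psi(\theta_0)$. For $\theta\in\mathcal C\setminus\{\theta_0\}$, use $\psi_k(\theta)\le\min_\ell\psi_\ell(\theta)+\operatorname{osc}\psi(\theta)$. By Cauchy–Schwarz, the $M$ oscillations sum to at most $\sqrt{MR\omega}$. ∎

## Appendix B: Proof of Theorem 1

Condition on the history up to $\psi=\psi_i$, before $Q_i$ is drawn. Write $\mu=\mu_i$, $D=D(\mu)$, $m=m(\psi)$, and $\Pi=\mathbb E\max(g,D)$. Lemmas 1 and 2 give

$$\mathbb EW(\psi_{i+1})\le W(\psi)\,\mathbb E\big[(1+\delta-g)(1-D)\big]\le W(\psi)(1+\delta-\Pi).\tag{9}$$

Let $M$ attain the minimum in (5). The definitions of $\Gamma_M$ and $\Gamma$ imply

$$\min_k\mu_k(\mathcal C_k^c)\le\frac D{\Gamma_M},\qquad\sum_{\theta\ne\theta_0}\min_\ell\mu_\ell(\theta)\le\frac D\Gamma.$$

Apply Lemma 3 to $\psi$, with an agent $k$ attaining the first minimum and $\mathcal C=\mathcal C_k$. Use part 3 of Lemma 1 on $\psi_k(\mathcal C_k^c)$ and on each of the $M-1$ minima. For every realization of the question, this gives

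$$m\le3D\big(\Gamma^{-1}+\Gamma_M^{-1}\big)+2MRg+\sqrt{MR\,\omega(\psi)}.$$

By part 2 of Lemma 1, the square root is at most $m/2+16MR(\Pi+\delta)$. Taking expectations yields $m\le T(\Pi+\delta)$.

Let $U_i=W(\psi_i)-1\ge0$. Combining the last bound with (7) and (9), we obtain

$$\mathbb E[U_{i+1}\mid\text{history up to }\psi_i]\le\big(1-1/T+2\delta\big)U_i+2\delta.\tag{10}$$

Also, $\mathbb EU_1\le H-1$ by Lemma 2, and $\Phi_i\le U_i+\delta$ by Lemma 1.

If $\delta=0$, then $U_i$ is a nonnegative supermartingale with $\mathbb EU_i\le He^{-(i-1)/T}$. Its maximal inequality proves the first claim. If $\delta\le1/(4T)$, iterating (10) gives $\mathbb EU_i\le He^{-(i-1)/(2T)}+4\delta T$, which proves the second. ∎

## Appendix C: Proof of Theorem 2

The plan is to find a time window with so little disagreement that the least confused agent learns almost as if it were alone. All constants depend only on $A$. Let $k$ be an agent with $J_k=J_{\min}$, and set

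$$\mathcal C=\{\theta_0\}\cup\mathcal I_k,\quad M=J_{\min}+1,\quad\Lambda=\log\frac H{\gamma\varepsilon},\quad n=\Big\lceil\frac{C_1\Lambda}\gamma\Big\rceil,$$

where the large constant $C_1$ is chosen last. Write $m_i=m(\psi_i)$ and $\omega_i=\omega(\psi_i)$, and let $g_i$ be the value of $g$ in round $i$.

*Step 1: A bound on total disagreement.* By Lemmas 1 and 2, $W(\psi_i)$ is a supermartingale. Jensen's inequality gives $\mathbb E\log W(\psi_{i+1})\le\mathbb E\log W(\psi_i)-\mathbb Eg_i$. Hence

$$\sum_i\mathbb Eg_i\le\log H,\qquad\sum_i\mathbb E\omega_i\le32\log H.$$

Pooling preserves $\prod_\ell[\psi_\ell(\theta)/\psi_\ell(\theta_0)]^{v_\ell/2}$, because $Av=v$. This product starts at $1$ and dominates $\min_\ell\psi_\ell(\theta)$. For $\theta\ne\theta_0$, AM–GM shows that each local step multiplies its mean by at most $1-\Gamma$. Therefore

$$b_i=\sum_{\theta\ne\theta_0}\min_\ell\psi_{\ell,i}(\theta)\quad\text{satisfies}\quad\sum_{i>n}\mathbb Eb_i\le\frac{He^{-n\Gamma}}\Gamma\le1$$

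for large $C_1$, since $\Gamma\ge v_{\min}\gamma$.

Let $S_i$ be the side without $\theta_0$, and put

$$f_i=\sum_\ell\Big[\psi_{\ell,i}(S_i)-\frac{1-\psi_{\ell,i}(\theta_0)}2\Big]^2.$$

Orthogonality gives

$$\mathbb E[f_i\mid\psi_i]=\frac14\sum_\ell\sum_{\theta\ne\theta_0}\psi_{\ell,i}(\theta)^2\le\frac K2(b_i+R\omega_i).$$

Thus the costs $c_i=g_i+\omega_i+b_i+f_i$ satisfy $\sum_{i>n}\mathbb Ec_i\le C_0\Lambda$, with $C_0$ independent of $C_1$.

*Step 2: A quiet window.* Put $\zeta=c\varepsilon^4/(n+M)$ for a small constant $c$, and $p=\lceil C_0\Lambda/(\varepsilon\zeta)\rceil$. Consider the windows $tn<i\le(t+1)n$ for $t=1,\dots,p$. Each of the following events has probability at least $1-\varepsilon$:

- The total cost in some window is at most $\zeta$.
- $\sup_iW(\psi_i)\le H/\varepsilon$.
- In every window, $\prod_iL_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|\theta_0)\le e^{-n\gamma}$ for all $\theta\notin\mathcal C$.

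The first two follow from Markov's inequality and the maximal inequality. For the third, Markov's inequality applied to square roots bounds the failure probability by $Hpe^{-n\gamma/2}$. This is at most $\varepsilon$ for large $C_1$, since $\log p\le C\Lambda+\log C_1$.

*Step 3: Learning within the window.* Assume all three events. Suppose that $m_i>\varepsilon^2$ throughout a window of cost at most $\zeta$. There we have $\operatorname{osc}\psi_i(\theta_0)\le\sqrt{R\zeta}\le\varepsilon^2/2$ and $\sqrt{f_i}\le\varepsilon^2/8$. Every agent therefore gives each side mass at least $\varepsilon^2/8$.

It follows that $\operatorname{osc}\log q(S)\le C\sqrt{g_i}/\varepsilon$ for both sides. Over the window, pooling changes any log-ratio of agent $k$'s beliefs by at most $C\sqrt{n\zeta}/\varepsilon\le1$. At the last time $i$ of the window, we obtain

$$\psi_{k,i}(\mathcal C^c)\le\frac{e^{1-n\gamma}}{\mu_{k,tn}(\theta_0)}\le e^{1-n\gamma}(H/\varepsilon)^{1/v_k}\le\frac{\varepsilon^2}3$$

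for large $C_1$. Lemma 3 now gives $m_i\le\varepsilon^2/3+\zeta+\sqrt{MR\zeta}<\varepsilon^2$, a contradiction.

Hence, with probability at least $1-3\varepsilon$, the first time with $m_i\le\varepsilon^2$ is at most $(p+1)n$. At that time, $W(\psi_i)-1\le2\varepsilon^2$ by (7). The maximal inequality bounds the probability of any subsequent $\Phi_j\ge\varepsilon$ by $2\varepsilon$. Finally, $(p+1)n\le C\varepsilon^{-5}\gamma^{-1}(\gamma^{-1}+J_{\min})\Lambda^3$. ∎

## Appendix D: Proof of Theorem 3

Let $e_\theta$ be the standard basis vectors of $\mathbb R^H$, and put $s^2=-4\log(1-\gamma)\le8\gamma$. In both constructions, observations are independent across agents.

For the first bound, take $L_k(\cdot|\theta)=\mathcal N(se_\theta,I)$ for all $k$. Distinct hypotheses have squared Hellinger distance $\gamma$ and KL divergence $s^2$, and every $J_k$ is zero. Even with access to all observations, Fano's inequality requires

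$$NKs^2\ge\tfrac23\log H-\log2\ge\tfrac16\log H.$$

For the second bound, we use the unique-disjointness theorem [16], [17]. Two parties hold $X,Y\subseteq\{1,\dots,M\}$ with $|X\cap Y|\le1$. The theorem states that any public-coin protocol deciding whether the sets intersect, with error at most $1/3$, needs $c_0M$ bits for an absolute constant $c_0>0$.

Regard $\{1,\dots,M\}$ as a subset of $\Theta$. The first party simulates the group containing agent 1. It gives these agents the likelihood $\mathcal N(0,I)$ for $\theta\in X$, and $\mathcal N(\sqrt2\,se_\theta,I)$ otherwise. The second party does the same for the other group, using $Y$. Both draw all observations from $\mathcal N(0,I)$.

Simulating $N$ rounds costs $NBE$ bits. With at most $\log_2M+3$ further bits, the parties check whether the output lies in $X\cap Y$. If the sets are disjoint, the check always fails. If $X\cap Y=\{\theta_0\}$, the simulated problem belongs to the class in the theorem, so the check succeeds with probability at least $2/3$. Thus $NBE\ge c_0M-\log_2M-3$. ∎

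## Appendix E: Proof of Theorem 4

Throughout, $J$ is large. Constants $c,C>0$ may depend on $A$, on the bound for $\max_kJ_k/J_{\min}$, and on the fixed parameters $t$ and $r$.

*Step 1: The variational problem.* Let $\Delta=I-A^\top$ and $\mathcal U=\bigcup_k\mathcal I_k$, so that $|\mathcal U|\le CJ$. For arrays indexed by agents and by $\mathcal U$, set

$$\langle x,z\rangle=\sum_{\theta\in\mathcal U}\sum_kv_kx_k(\theta)z_k(\theta),\qquad\mathcal E(x)=\langle x,\Delta x\rangle=\sum_{\theta\in\mathcal U}\mathcal E(x(\theta)).$$

Here $\Delta$ acts on the agent index. By reversibility, it is self-adjoint and positive semidefinite, with norm at most $2$.

If $z\in\mathbb R^K$ is nonnegative and has a zero entry, then for $r\ge1$,

$$\sum_kv_kz_k^r(\Delta z)_k=\frac12\sum_{k,\ell}v_ka_{\ell k}(z_k^r-z_\ell^r)(z_k-z_\ell)\ge c\sum_kv_kz_k^{r+1}.\tag{11}$$

Indeed, on such vectors the middle expression vanishes only at $z=0$, and the inequality follows by homogeneity and compactness.

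By Assumption 2, (11) applies to $x(\theta)$ for every $x\in\mathcal X$. Hence $\mathcal E(x)$ is comparable to $\|x\|^2$ on $\mathcal X$. The least value of $\|x\|^2$ is $\sum_kv_k/J_k$, so $\kappa$ is of order $1/J$. A minimizer $x^*$ in (6) satisfies $\|x^*\|^2\le C/J$ and the optimality condition

$$\langle\Delta x^*,x\rangle\ge\kappa\qquad(x\in\mathcal X).\tag{12}$$

For $x,z\in\mathcal X$, let $F(x,z)=\sum_kv_k\sum_{\theta\in\mathcal I_k}x_k(\theta)\log(J_kz_k(\theta))$. The Gibbs and Jensen inequalities give

$$F(z,z)\ge0,\qquad F(x^*,z)\le F(x^*,x^*)\le\sum_kv_k\log\big(J_k\|x_k^*\|_2^2\big)\le C.\tag{13}$$

*Step 2: An exact identity.* In the transition from time $j$ to $j+1$, with signs $\chi$, put

$$u_k=\sum_\theta\mu_{k,j}(\theta)\chi(\theta),\qquad y=\operatorname{artanh}u,\qquad s=-\Delta y.$$

The side with sign $\pm$ has mass $e^{\pm y_k}/(2\cosh y_k)$. Thus (2) reads

$$\mu_{k,j+1}(\theta)\propto\mu_{k,j}(\theta)e^{s_k\chi(\theta)}.$$

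Until Step 6, we study a modified process that *skips* the round, setting $y=0$, whenever $\max_k|u_k|>1/2$. In this process $s$ is bounded, each log-belief changes by at most $2|s_k|$, and $\Phi_j$ is nonincreasing by Lemma 1.

Let $\nu_j\in\mathcal X$ collect the conditional beliefs $\mu_{k,j}(\cdot\mid\mathcal I_k)$. Define

$$o_{k,j}=\frac{\mu_{k,j}(\theta_0)}{\mu_{k,j}(\mathcal I_k)},\qquad\lambda_j=-\sum_kv_k\log o_{k,j},$$

so that $\lambda_0=\log J$. Let $Y_j(\theta)$ be the sum of $y\chi(\theta)$ over the first $j$ rounds. For $\theta\in\mathcal I_k$,

$$\log\nu_{k,j}(\theta)-\log o_{k,j}=(\Delta Y_j(\theta_0))_k-(\Delta Y_j(\theta))_k.$$

Multiply by $v_kx_k(\theta)$ and sum. Since $v^\top\Delta=0$, we obtain

$$\lambda_0-\lambda_j=\langle\Delta Y_j,x\rangle+F(x,\nu_j)\qquad\text{for every }x\in\mathcal X.\tag{14}$$

*Step 3: One-step estimates.* Fix $t\in(0,1)$. Put $\eta=(1-t)/2$, and let $\widetilde Y_j=Y_j-jx^*$ on $\mathcal U$. Let $\tau$ be the first $j$ at which

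$$j=i_t,\quad\text{or}\quad\mathcal E(\widetilde Y_j)>J\lambda_0^{3/2},\quad\text{or}\quad\max_{k,\theta}\mu_{k,j}(\theta)>J^{-\eta}.$$

Write $\mathbb E_j$ for conditional expectation at time $j$, and let $w_j^2=\sum_{\theta\in\Theta}\mathcal E(\mu_j(\theta))=\mathbb E_j\mathcal E(u)$.

Let $j<\tau$. Then $\|\mu_{k,j}\|_2^2\le J^{-\eta}$. By Hoeffding's inequality, a skip has conditional probability at most $\pi_J=2K\exp(-J^\eta/8)$, which decays faster than every power of $J$. We claim that

$$w_j^2\ge c\|\nu_j\|^2\ge c/J,\qquad\mathbb E_j\big[\mathcal E(y)+\|s\|_2^2\big]\le Cw_j^2,\qquad\mathbb E_j[\Phi_j-\Phi_{j+1}]\ge cw_j^2.\tag{15}$$

The first bound follows from (11). The second holds because artanh is Lipschitz on $[-1/2,1/2]$. For the third, Lemma 1 and (8) show that an unskipped round lowers $\Phi$ by at least $g\ge\mathcal V(u)/16\ge c\,\mathcal E(u)$. The last inequality holds because $\mathcal V$ and $\mathcal E$ have the same kernel. Skipped rounds contribute only $O(\pi_J)$ to $\mathbb E_j\mathcal E(u)$.

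Since $0\le\Phi_j\le\Phi_0\le\lambda_0+C$, (15) gives

$$\mathbb E\sum_{j<\tau}w_j^2\le C\lambda_0.\tag{16}$$

We also claim that, for $j<\tau$,

$$\mathbb E_j[y_k\chi(\theta)]=\nu_{k,j}(\theta)\big(1+O(J^{-\eta})\big)+O(\pi_J)\qquad(\theta\in\mathcal U),\tag{17}$$

$$\mathbb E_j[y_k\chi(\theta_0)]=\tfrac12\log(1+2o_{k,j})+O(w_j^2).\tag{18}$$

To prove these, extend artanh from $[-1/2,1/2]$ to an odd $C^1$ function $f$ that is affine on each side of that interval. Its derivative is Lipschitz, and $|f'(x)-1|\le Cx^2$. Replacing $y_k$ by $f(u_k)$ changes the expectations by $O(\pi_J)$.

Write $p=\mu_{k,j}(\theta)$ and $u_k=p\chi(\theta)+u'$. The variable $u'$ is symmetric and independent of $\chi(\theta)$, so

$$\mathbb E_j[f(u_k)\chi(\theta)]=\mathbb E_jf(p+u')=\int_0^p\mathbb E_jf'(x+u')\,dx=p\big(1+O(\|\mu_{k,j}\|_2^2)\big).$$

This proves (17). For $\theta=\theta_0$, Taylor's formula gives $\mathbb E_jf(p+u')=f(p)+O(\|\nu_{k,j}\|_2^2)$, where $f(p)=\frac12\log(1+2o_{k,j})$. This proves (18).

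*Step 4: The loss falls at rate $\kappa$.* For $j<\tau$, put $d_j=\mathbb E_j[y\chi]-\nu_j$. By (15) and (17), $\|d_j\|\le CJ^{-\eta}w_j$. Expanding the quadratic form gives

$$\mathbb E_j\mathcal E(\widetilde Y_{j+1})-\mathcal E(\widetilde Y_j)=2\langle\Delta\widetilde Y_j,\nu_j-x^*\rangle+2\langle\Delta\widetilde Y_j,d_j\rangle+\mathbb E_j\mathcal E(y\chi-x^*).$$

We bound the three terms in order:

- By (12)–(14), the first is at most $2F(x^*,\nu_j)-2F(\nu_j,\nu_j)\le C$.
- By Cauchy–Schwarz, the second is at most $C\sqrt J\lambda_0^{3/4}J^{-\eta}w_j$.
- The third is at most $2|\mathcal U|\,\mathbb E_j\mathcal E(y)+2\kappa$.

Since $Jw_j^2\ge c$, the sum is at most $CJw_j^2$. Hence $\mathbb E\,\mathcal E(\widetilde Y_\tau)\le CJ\lambda_0$ by (16). Markov's inequality shows that, with probability tending to one,

$$\mathcal E(\widetilde Y_j)\le J\lambda_0^{3/2}\ \text{ for all }j\le\tau,\qquad\sum_{j<\tau}w_j^2\le\lambda_0^{9/8}.\tag{19}$$

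On this event, use (14) with $x=x^*$ and then with $x=\nu_j$. Together with (12), (13) and Cauchy–Schwarz, this gives

$$\lambda_0-\lambda_j\le\kappa j+C\lambda_0^{3/4}\quad(j\le\tau),\qquad\lambda_0-\lambda_j\ge\kappa j-C\sqrt J\lambda_0^{3/4}w_j\quad(j<\tau).$$

By (19), all but $J\lambda_0^{7/8}$ of the times $j<\tau$ have $w_j^2\le\lambda_0^{1/4}/J$. At these times, and at $j=0$, we get $\lambda_0-\lambda_j\ge\kappa j-C\lambda_0^{7/8}$. Every $j\le\tau$ lies at most $J\lambda_0^{7/8}+1$ steps after such a time. Moreover, $\Phi_j$ is nonincreasing, $|\Phi_j-\lambda_j|\le C$ for $j\le\tau$, and $\kappa\le C/J$. We conclude that

$$|\Phi_j+\kappa j-\lambda_0|+|\lambda_j+\kappa j-\lambda_0|\le C\lambda_0^{7/8}\qquad(j\le\tau).\tag{20}$$

*Step 5: Individual beliefs.* We use the following claim twice.

**Claim.** *Let $X_j$ be adapted, with $X_0\le C$. Suppose that, for $j<\tau$, we have $|X_{j+1}-X_j|\le C\|s\|_2$ and*

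$$\mathbb E_j[X_{j+1}-X_j]\le Cw_j^2-c\,e^{cX_j}/J\qquad\text{whenever }X_j\ge1.$$

*Then $\max_{j\le\tau}X_j=O(\lambda_0^{7/8})$ with probability tending to one.*

To prove it, set $\Xi_j=X_j+C_1(\Phi_j+\kappa j)$. By (15) and $\kappa\le C/J$, we can choose $C_1$ and then $C_2$ so that $\Xi_j$ has nonpositive drift whenever $j<\tau$ and $X_j\ge C_2$. By (15) and (16), the martingale part of $\Xi_{j\wedge\tau}$ has variance at most $C\lambda_0$. Doob's inequality keeps it within $\lambda_0^{7/8}$ of zero with probability tending to one.

Consider a maximal run of times with $X_j\ge C_2$. At its start, $X_j$ is bounded by a constant. During the run, $\Xi_j$ rises by at most $2\lambda_0^{7/8}$, while $\Phi_j+\kappa j$ varies by $O(\lambda_0^{7/8})$ by (20). The claim follows.

For both applications, put $z_k=\sum_\theta\nu_{k,j}(\theta)\chi(\theta)$. Then $\mathbb E_jz_k^2\le Cw_j^2$ and

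$$\log\sum_\theta\nu_{k,j}(\theta)e^{s_k\chi(\theta)}=\log(\cosh s_k+z_k\sinh s_k)=O(s_k^2+z_k^2).$$

Up to this error, $\log\nu_k(\theta)$ changes by $s_k\chi(\theta)$, and $\log o_k$ changes by $s_k\chi(\theta_0)$.

*Wrong hypotheses.* Fix an integer $r\ge2$, and let $N_{r,j}=\sum_{k,\theta}v_k\nu_{k,j}(\theta)^r$. Expanding the exponential and then using (17) and (11), we get

$$\mathbb E_jN_{r,j+1}\le N_{r,j}(1+Cw_j^2)-r\langle\nu_j^r,\Delta\mathbb E_j[y\chi]\rangle\le N_{r,j}(1+Cw_j^2)-cN_{r+1,j}.$$

The errors from (17) are $O(J^{-\eta}N_{r+1,j}+\pi_JN_{r,j})$ and have been absorbed. Jensen's inequality gives $N_{r+1,j}\ge N_{r,j}^{r/(r-1)}$. Using $\log x\le x-1$, the process $X_j=\log(J^{r-1}N_{r,j})$ has drift at most $Cw_j^2-ce^{X_j/(r-1)}/J$. The claim yields

$$\max_{j\le\tau}\max_{k,\theta}\nu_{k,j}(\theta)\le J^{-1+1/r+o(1)}.\tag{21}$$

*True hypothesis.* Let $\bar o_j=\sum_kv_ko_{k,j}$ and $X_j=\log\bar o_j+\lambda_j$. Since $v^\top s=0$, the drift of $\lambda_j$ is $O(w_j^2)$. The function $\frac12\log(1+2x)$ has slope at least $1/3$ on $[0,1]$. Hence (18) and reversibility give

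$$\mathbb E_j\bar o_{j+1}\le\bar o_j(1+Cw_j^2)-\mathcal E(o_j)/3.$$

If $X_j\ge1$, then $\max_ko_{k,j}\ge\bar o_j\ge e\min_ko_{k,j}$, so $\mathcal E(o_j)\ge c\,\bar o_j^2$. Also, $\bar o_j=e^{X_j-\lambda_j}\ge ce^{X_j}/J$, because $\lambda_j\le\Phi_j\le\Phi_0$.

The claim therefore applies, and it bounds each $\log o_{k,j}+\lambda_j$ above by $C\lambda_0^{7/8}$. These numbers have $v$-average zero, so they are also bounded below by $-C\lambda_0^{7/8}$. With (20), we obtain

$$\log\mu_{k,j}(\theta_0)=-\log J+\kappa j+O(\lambda_0^{7/8})\qquad(j\le\tau).\tag{22}$$

*Step 6: Conclusion.* By (21) with $r=2$ and by (22), every belief at time $\tau$ is at most $J^{-\min(1/2,\,2\eta)+o(1)}<J^{-\eta}$. Together with (19), this forces $\tau=i_t$ with probability tending to one. The probability of a skip before $\tau$ is at most $i_t\pi_J\to0$. Hence (21) and (22) hold for the original process up to time $i_t$. Taking $r>1/\varepsilon$ proves the first statement.

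For the second statement, apply Lemma 3 to the original process, with a least confused agent and $\mathcal C=\{\theta_0\}\cup\mathcal I_k$. Its first two terms vanish at all times. Part 2 of Lemma 1 then gives $m\le T_0\,\mathbb Eg$, where $T_0=32R(J_{\min}+1)$. By part 1 and (7),

$$\mathbb E_j[W(\mu_{j+1})-1]\le(1-1/T_0)\big(W(\mu_j)-1\big).$$

We have $1/T_0\ge c_*\kappa$ for a constant $c_*>0$ independent of $t$. Given $t'>1$, choose $t\in(0,1)$ with $2(1-t)<c_*(t'-1)$. By (22), $W(\mu_{i_t})\le J^{2(1-t)}$ with probability tending to one. On that event, the maximal inequality gives

$$\mathbb P\Big[\sup_{i\ge i_{t'}}\Phi_i\ge v_{\min}\varepsilon\;\Big|\;\mu_{i_t}\Big]\le\frac{C}{v_{\min}\varepsilon}\,J^{2(1-t)-c_*(t'-1)}\longrightarrow0.$$

Since $1-\mu_{k,i}(\theta_0)\le\Phi_i/v_{\min}$, the second statement follows. ∎
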